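\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\title{\bf\large Sharp convergence rates of the proximal gradient method for $\ell_{1,q}$ group sparse regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
By a theorem of Hu, Li, Meng, Qin and Yang, the proximal gradient method for $\ell_{1,q}$ regularized least squares ($0<q<1$), with a constant stepsize $v<\frac12\|A\|_2^{-2}$, converges linearly if its limit is a local minimum whose nonzero groups have no zero entry. We determine how far this theorem can be improved in two respects: the rate and the hypothesis on the groups. For the rate, consider a global minimum with at most $S$ nonzero groups of size at most $d$, in which each entry carries at least a fraction $a$ of the $\ell_1$ norm of its group, and with restricted condition number at most $\kappa$. We prove that the worst asymptotic convergence factor $\eta$ satisfies
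\[
1-\eta\ \asymp\ v\|A\|_2^2\;a^2\,S^{-1}\,d^{-\frac{q}{2-q}}\,\kappa^{-\frac{4-q}{2-q}}
\]
for all $S\ge5$, $d\ge2$, $0<a\le 1/d$ and $\kappa\ge\kappa_0(q)$, with constants depending only on $q$. For the hypothesis, we prove that when the limit is an arbitrary local minimum, the iterates converge at the rate $O(1/k)$ and the values at the rate $O(1/k^3)$. Both orders are attained at the unique global minimum of a problem in two variables.

\medskip
\noindent{\bf Key words}\quad Group sparse optimization, $\ell_{1,q}$ regularization, proximal gradient method, second-order growth, worst-case convergence rate, lower bound.

\section{Introduction}
Group sparse optimization seeks an approximate solution of a linear system $Ax=b$ that vanishes on most of the blocks of a given partition $\G_1,\dots,\G_r$ of $\{1,\dots,n\}$. Here $A\in\R^{m\times n}$ and $b\in\R^m$. Hu, Li, Meng, Qin and Yang \cite{Hu17} approached this task through the $\ell_{p,q}$ regularizers. Their linear convergence theorem concerns the case $p=1$, that is, the problem
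\begin{equation}\label{P}
\min_{x\in\R^n}F(x):=\|Ax-b\|_2^2+\lambda\sum_{i=1}^r\|x_{\G_i}\|_1^q,\qquad \lambda>0,\quad 0<q<1.
\end{equation}
When every group has one element, \eqref{P} is the $\ell_q$ regularization problem.

\subsection{Proximal gradient method}
The proximal gradient method (PGM) for \eqref{P} is the iteration
\begin{equation}\label{PGM}
z^k=x^k-2vA^\top(Ax^k-b),\qquad
x^{k+1}\in{\rm Arg}\min_x\Big\{\lambda\sum_{i=1}^r\|x_{\G_i}\|_1^q+\frac1{2v}\|x-z^k\|_2^2\Big\}.
\end{equation}
We always assume that $0<v<\frac12\|A\|_2^{-2}$. For singleton groups and $q=1/2$, this is the half thresholding algorithm \cite{Xu12}. Every PGM sequence converges to a critical point; see \cite[Theorem 3.1]{Hu17}, which rests on \cite{BST14}.

\subsection{Linear convergence}
A nonzero group is called \emph{active} if none of its entries is zero. Theorem 3.2 of \cite{Hu17} states that if the limit $x^*$ is a local minimum and its nonzero groups are active, then $\|x^k-x^*\|_2=O(\eta^k)$ for some $\eta<1$. No second-order condition is assumed. Instead, the authors observe that the fourth derivative of $t^q$ is negative, and they use this to exclude a singular Hessian at a local minimum. The argument is by contradiction, so it does not bound $\eta$ in terms of the size or the conditioning of the problem.

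More is known for singleton groups. Zeng, Lin and Xu \cite{ZLX16} obtained asymptotically linear convergence under spectral conditions that make the Hessian positive definite. Hu, Li, Meng and Yang \cite{Hu21} proved that local minimality is equivalent to second-order growth, and extended linear convergence to inexact methods. Other rate results, such as those in \cite{WPY22}, assume a Kurdyka--{\L}ojasiewicz inequality with exponent $1/2$; see \cite{LP18} for a calculus of such exponents. For groups with more than one element, we know of no earlier worst-case estimate of $\eta$, and of no explicit order of convergence that is valid at every local minimum.

\subsection{The aim of the paper}
We ask how close to $1$ the factor $\eta$ can be, and what remains of the theorem when some nonzero groups are not active. At a local minimum the Hessian can be arbitrarily close to singular, even in one variable (Remark \ref{rem-scope}), so we pose the first question at global minima.

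Both answers come from the corners of the $\ell_1$ norm inside a group. Along a direction of small curvature, the negative fourth derivative tends to pull $F$ below $F(x^*)$. However, an entry may change sign before this happens. The resulting corner raises $F$, although it contributes nothing to the Hessian at $x^*$. The position of the first corner gives a lower bound on the curvature. We show that this bound is attained by placing further corners at all larger scales, so that $x^*$ remains a global minimum.

\subsection{Main contributions}
Let $S$, $d$, $\kappa$ and $a$ be as in the abstract (see Definition \ref{def}), and put
\begin{equation}\label{Gamma}
\theta:=\frac q{2-q},\qquad \Gamma:=\frac{S\,d^{\theta}\,\kappa^{2+\theta}}{a^2}.
\end{equation}
\begin{enumerate}[(i)]
\item At every global minimum with these parameters, the smallest eigenvalue of the Hessian on the support is at least $\|A\|_2^2/(6\Gamma)$. The asymptotic convergence factor of the PGM is at most $1-v\|A\|_2^2/(6\Gamma)$ (Theorems \ref{thm-lower} and \ref{thm-rate}).
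\item Up to a constant depending on $q$, both bounds are attained in all four parameters simultaneously, whenever $S\ge5$, $d\ge2$, $0<a\le1/d$ and $\kappa\ge\kappa_0(q)$ (Theorems \ref{thm-example} and \ref{thm-rate}). The instance has an invertible matrix and a unique global minimum, and the slow rate occurs from almost every initial point near this minimum.
\item If the limit is any local minimum, then $\|x^k-x^*\|_2=O(k^{-1})$ and $F(x^k)-F(x^*)=O(k^{-3})$, with no assumption on $A$. The convergence is linear under strict complementarity, which is weaker than activity (Theorem \ref{thm-general}). Neither order can be improved in general (Example \ref{ex}).
\end{enumerate}
For example, let $q=1/2$ and $v=\frac14\|A\|_2^{-2}$. In the range of (ii), the worst-case asymptotic number of iterations per digit of accuracy is of order $Sd^{1/3}\kappa^{7/3}a^{-2}$. It grows linearly with the number of groups, even for bounded $\kappa$ and for groups of two equal entries.

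\subsection{The organization of the paper}
Section 2 proves the bound on the Hessian and constructs the matching instance. Section 3 converts these results into convergence rates and then treats groups that are not active.

\section{Second-order growth at global minima}
We fix $q\in(0,1)$ and write $\one$ for a vector of ones. Given a point $x^*\ne0$, let $\mathcal S$ be the index set of its nonzero groups, and let $B$ consist of the columns of $A$ in these groups. A vector $h$ indexed by these columns is extended by zeros when needed. For $i\in\mathcal S$, put
\[
\rho_i:=\|x^*_{\G_i}\|_1,\qquad \mu_i:=\lambda\rho_i^q,\qquad
u_i(h):=\langle{\rm sign}(x^*_{\G_i}),h_{\G_i}\rangle/\rho_i .
\]
If the nonzero groups are active, then the restriction of $F$ to them is smooth near $x^*$. Its Hessian at $x^*$ is
\begin{equation}\label{H}
H=2B^\top B-D,\qquad\text{where}\quad h^\top Dh=q(1-q)\sum_{i\in\mathcal S}\mu_iu_i(h)^2 .
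\end{equation}
When $x^*$ is a local minimum and $H\succ0$, the supremum of the admissible constants in the second-order growth condition of \cite[Lemma 3.2]{Hu17} is $\frac12\lambda_{\min}(H)$.

\begin{definition}\label{def}
Let $S,d\in\mathbb N$, $\kappa\ge1$ and $0<a\le1$. A point $x^*\neq0$ is of type $(S,d,\kappa,a)$ if
\begin{enumerate}[{\rm (i)}]
\item $|\mathcal S|\le S$, and $|\G_i|\le d$ for all $i\in\mathcal S$;
\item $\|A\|_2^2\le\kappa\,\lambda_{\min}(B^\top B)$;
\item $|x_j^*|\ge a\rho_i$ for all $i\in\mathcal S$ and $j\in\G_i$.
\end{enumerate}
\end{definition}
Condition (iii) is a quantitative form of activity. If some nonzero group has size $d$, it forces $a\le1/d$.

\subsection{Basic inequalities}
The gap between $|1+y|^q$ and its tangent at $0$ is
\[
\psi(y):=1+qy-|1+y|^q .
\]
We also use its envelope $\hat\psi(y):=\max_{u\in\R}\{\psi(u)-4(u-y)^2\}$ and the constants
\[
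c:=\frac{q(1-q)}2,\qquad \hat c:=\frac{4c}{4-c},\qquad \beta:=\frac{q(1-q)(2-q)(3-q)}{12}.
\]

\begin{lemma}\label{lem-psi}
There is a constant $C_0>0$, depending only on $q$, such that:
\begin{enumerate}[{\rm (i)}]
\item $\psi(y)\le(1-q)y^2$ for all $y$, and $\psi(y)<cy^2$ for $y>0$;
\item $\psi(y)+\psi(-y)\ge2cy^2+\beta y^4$ for $|y|\le1$;
\item $\hat\psi(y)+\hat\psi(-y)\le2\hat cy^2+C_0\min\{y^4,1\}$ for all $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|y|\le1$, the binomial series gives $\psi(y)=\sum_{j\ge2}\big|\binom qj\big|(-y)^j$. This proves (ii), and it shows that $\psi(y)\le\psi(-1)y^2=(1-q)y^2$ on $[-1,0]$. For $y<-1$ we have $\psi(y)\le1+qy<1-q$. For $y>0$ we have $\psi''(y)<2c$. Hence (i) holds.

For (iii), note that $\psi(u)-\psi(y)\le q|u-y|+|u-y|^q\le1+2|u-y|$. Thus $\hat\psi\le\psi+\frac54$, and so $\hat\psi(y)+\hat\psi(-y)\le\frac92$. It remains to consider small $y$. Comparing a maximizer $u$ with $0$ and using (i), we get $u^2-4(u-y)^2\ge-4y^2$, so $|u|\le\frac83|y|$. For small $y$, therefore, $u$ is the unique small solution of $\psi'(u)=8(u-y)$. By the implicit function theorem, $u$ is analytic in $y$ and $u=\frac{4}{4-c}y+O(y^2)$. Hence $\hat\psi$ is analytic near $0$, with $\hat\psi(y)=\hat cy^2+O(y^3)$. The cubic terms cancel in $\hat\psi(y)+\hat\psi(-y)$, and (iii) follows.
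\end{proof}

The next lemma is a variant of the lower bounds for nonzero entries and groups in \cite{CXY10} and \cite[Lemma 3.1]{Hu17}.

\begin{lemma}\label{lem-size}
If $x^*$ is a global minimum of \eqref{P}, then $\|A\|_2^2\,\rho_i^{2-q}\ge\lambda(1-q)$ for all $i\in\mathcal S$. Every nonzero group of a PGM iterate $x^k$ with $k\ge1$ satisfies $\|x^k_{\G_i}\|_1^{2-q}\ge2v\lambda(1-q)$.
\end{lemma}
\begin{proof}
Let $h$ agree with $x^*$ on $\G_i$ and vanish elsewhere. The derivative of $t\mapsto F(x^*+th)$ vanishes at $0$, so $F(x^*+th)-F(x^*)=t^2\|Ah\|_2^2-\mu_i\psi(t)$ for all $t$. Taking $t=-1$ gives $(1-q)\lambda\rho_i^q\le\|A\|_2^2\rho_i^2$. The second claim is the first one applied to the subproblem in \eqref{PGM}, whose matrix is $(2v)^{-1/2}I$.
\end{proof}

\subsection{A lower bound on the Hessian}
We first make the fourth-derivative argument of \cite{Hu17} quantitative.

\begin{theorem}\label{thm-lower}
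Let $x^*$ be a global minimum of \eqref{P} of type $(S,d,\kappa,a)$, and let $\Gamma$ be given by \eqref{Gamma}. Then
\[
\lambda_{\min}(H)\ge\frac{\|A\|_2^2}{6\Gamma}.
\]
\end{theorem}
\begin{proof}
Put $L:=\|A\|_2^2$. Let $\|h\|_2=1$ and $u_i:=u_i(h)$. All sums run over $i\in\mathcal S$. Since $\Gamma\ge\kappa$, we may assume that $h^\top Hh<L/\kappa$. As $2\|Bh\|_2^2\ge2L/\kappa$, \eqref{H} then gives
\begin{equation}\label{second}
\sum\mu_iu_i^2\ge\frac{L}{q(1-q)\kappa}.
\end{equation}
Suppose that $t>0$ satisfies $|th_j|\le|x_j^*|$ for all $j$. Then $|tu_i|\le1$ and $\|x^*_{\G_i}\pm th_{\G_i}\|_1=\rho_i(1\pm tu_i)$. By stationarity and global minimality,
\[
0\le F(x^*\pm th)-F(x^*)=t^2\|Bh\|_2^2-\sum\mu_i\psi(\pm tu_i).
\]
Adding these two inequalities and using Lemma \ref{lem-psi}(ii), we obtain
\begin{equation}\label{fourth}
h^\top Hh\ge\beta t^2\sum\mu_iu_i^4 .
\end{equation}
To bound the last sum, write
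\[
\mu_iu_i^2=\lambda^{\frac2{4-q}}\,(\mu_iu_i^4)^{\frac{2-q}{4-q}}\,(\rho_i^2u_i^2)^{\frac q{4-q}}\cdot1^{\frac{2-q}{4-q}} .
\]
The Cauchy--Schwarz inequality gives $\sum\rho_i^2u_i^2\le d$. Since $\frac{4-q}{2-q}=2+\theta$ and $\frac2{2-q}=1+\theta$, H\"older's inequality yields
\begin{equation}\label{holder}
\Big(\sum\mu_iu_i^2\Big)^{2+\theta}\le\lambda^{1+\theta}Sd^\theta\sum\mu_iu_i^4 .
\end{equation}
By Lemma \ref{lem-size} and Definition \ref{def}(iii), we may take $t=a(\lambda(1-q)/L)^{1/(2-q)}$. Combining \eqref{second}--\eqref{holder}, we arrive at
\[
h^\top Hh\ge\frac{\beta}{(1-q)q^{2+\theta}}\cdot\frac L\Gamma
=\frac{(2-q)(3-q)}{12\,q^{1+\theta}}\cdot\frac L\Gamma\ge\frac L{6\Gamma}.\qedhere
\]
\end{proof}

\subsection{A matching instance}
The preceding proof only compares $x^*$ with points of its own closed orthant. We now show that global minimality on all of $\R^n$ gives no better order.

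For a nonzero vector $\xi\ge0$, put
\[
R_\xi(y):=\|\xi+y\|_1^q-\|\xi\|_1^q-q\|\xi\|_1^{q-1}\langle\one,y\rangle .
\]
We describe an instance by a matrix $Q\succ0$ and a point $x^*\ge0$ without zero groups. Given these, let $\gamma_j:=q\rho_i^{q-1}$ for $j\in\G_i$, and set $\lambda:=1$, $A:=Q^{1/2}$ and $b:=Ax^*+\frac12A^{-1}\gamma$. Then $2A^\top(Ax^*-b)=-\gamma$, so that
\begin{equation}\label{realize}
F(x^*+h)-F(x^*)=h^\top Qh+\sum_iR_{x^*_{\G_i}}(h_{\G_i})\qquad\text{for all }h .
\end{equation}

Consider moving a group in a direction $z\perp\one$. This costs nothing until some entries change sign. The following lemma bounds the cost after that point, even if the group may deviate from $z$ at a quadratic price. Put $c_1:=(2^q-1)/16$.

\begin{lemma}\label{lem-barrier}
Let $\xi\in\R^{2l}$ be positive with $\rho:=\|\xi\|_1=l^{1/(2-q)}$. Let $y,z\in\R^{2l}$ with $\langle\one,z\rangle=0$, and put $V:=8\|y-z\|_2^2+R_\xi(y)$. Then:
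\begin{enumerate}[{\rm (i)}]
\item $V\ge2\|y-z\|_2^2$;
\item if $\zeta>0$ and there are $M$ indices $j$ with $z_j\le-\zeta$ and $\xi_j\le\zeta/2$, then
\[
V\ge c_1\min\{M\zeta^2,\ \rho^{q-1}M\zeta,\ (M\zeta)^q\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u:=\langle\one,y\rangle/\rho$ and $\nu:=\rho^{-1}\sum_j\max\{-\xi_j-y_j,0\}$. Then $\|\xi+y\|_1=\rho(1+u+2\nu)$. We claim that
\begin{equation}\label{claim}
(1+u+2\nu)^q-1-qu\ge(1+\nu)^q-1-3u^2 .
\end{equation}
If $|u|\le1$, concavity gives
\[
(1+u+2\nu)^q-(1+u)^q\ge(2+2\nu)^q-2^q\ge(1+\nu)^q-1,
\]
and \eqref{claim} follows from $\psi(u)\le u^2$. If $|u|>1$, subadditivity gives $(1+u+2\nu)^q\ge(2+2\nu)^q-|1-u|^q$, and \eqref{claim} follows from $|1-u|^q+qu\le3u^2$.

Next, $\rho^qu^2=l^{-1}\langle\one,y-z\rangle^2\le2\|y-z\|_2^2$. Also $(1+\nu)^q-1\ge(2^q-1)\min\{\nu,\nu^q\}$ by concavity. Hence
\[
V\ge2\|y-z\|_2^2+(2^q-1)\rho^q\min\{\nu,\nu^q\},
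\]
which proves (i). In (ii), if at least half of the $M$ indices satisfy $y_j\ge-\frac34\zeta$, then $\|y-z\|_2^2\ge M\zeta^2/32$. Otherwise, at least half of them satisfy $\xi_j+y_j<-\zeta/4$, and then $\rho\nu\ge M\zeta/8$. In both cases (ii) follows.
\end{proof}

The main result of this section is the following.

\begin{theorem}\label{thm-example}
There are constants $\kappa_0$ and $C$, depending only on $q$, with the following property. For all $S\ge5$, $d\ge2$, $\kappa\ge\kappa_0$ and $0<a\le1/d$, there is an instance of \eqref{P} with invertible $A$ that has a unique global minimum $x^*$. This minimum has no zero entry, is of type $(S,d,\kappa,a)$, and satisfies
\[
\lambda_{\min}(H)\le C\,\frac{\|A\|_2^2}{\Gamma}\qquad\text{and}\qquad\|D\|_2\le\|A\|_2^2 .
\]
\end{theorem}
\begin{proof}
We proceed in four steps: (a) define the instance; (b) check its type; (c) prove global minimality; (d) exhibit a direction of small curvature.

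\medskip\noindent
(a) Fix $\varepsilon\in(0,1]$, depending only on $q$, such that $4C_0\varepsilon^q\le c_1/16$. Let $\kappa_0:=24/(\hat c\varepsilon^2)$, and set
\[
K:=\frac\kappa{\kappa_0}\ge1,\qquad s:=\Big\lfloor\frac{S-2}3\Big\rfloor\ge\frac S7,\qquad l:=\Big\lfloor\frac d2\Big\rfloor\ge\frac d3,\qquad N:=sl,
\]
\[
\rho:=l^{\frac1{2-q}},\qquad \xi_0:=\frac\rho{2l}=\frac{\rho^{q-1}}2\le\frac12,\qquad T:=\xi_0\sqrt N .
\]
Note that $4T^2=s\rho^q=sl^\theta$. We define $x^*$, a direction $w$ and weights $L_i$ on three families of groups.
\begin{enumerate}[(I)]
\item Two groups of size $2$, with $x^*_{\G_i}=(a,1-a)$ and $L_i=8$. On one of them $w_{\G_i}=(-1,1)$, and on the other $w_{\G_i}=(1,-1)$.
\item $s$ groups of size $2l$, with $x^*_{\G_i}=\xi_0\one$ and $L_i=8$. The entries of $w$ on this family are the $N$ pairs $\pm(jN)^{-1/4}$, $j=1,\dots,N$, with $l$ pairs in each group.
\item $2s$ groups of size $2l$, with $x^*_{\G_i}=K^{1/(2-q)}\xi_0\one$ and $L_i=8/K$. On $s$ of them $w_{\G_i}=\varepsilon N^{-1/2}\one$, and on the others $w_{\G_i}=-\varepsilon N^{-1/2}\one$.
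\end{enumerate}
Each family contributes at most $4$ to $\|w\|_2^2$, so $\|w\|_2^2\le12$. Put
\[
\sigma_0:=\frac{8\hat c\varepsilon^2}K,\qquad \Delta:=\frac{a^2}{4T^2K^{2+\theta}},
\]
and define the quadratic form
\begin{equation}\label{Q}
h^\top Qh:=\min_{t\in\R}\Big\{(\sigma_0+\Delta)t^2+\sum_iL_i\|h_{\G_i}-tw_{\G_i}\|_2^2\Big\}.
\end{equation}
We take the instance \eqref{realize} associated with $Q$ and $x^*$.

\medskip\noindent
(b) Choosing $t=0$ in \eqref{Q} gives $h^\top Qh\le8\|h\|_2^2$. Equality holds if $h$ equals $(1,1)$ on one group of family (I) and vanishes elsewhere. On the other hand, for every $t$,
\[
\|h\|_2^2\le2\|h-tw\|_2^2+24t^2\le\frac{3K}{\hat c\varepsilon^2}\Big(\sigma_0t^2+\sum_iL_i\|h_{\G_i}-tw_{\G_i}\|_2^2\Big).
\]
Thus $\lambda_{\min}(Q)\ge8/\kappa$ and $\|A\|_2^2=8$. There are $3s+2\le S$ groups, each of size at most $d$. Since $a\le1/d\le1/(2l)$, the point $x^*$ is of type $(S,d,\kappa,a)$. The $i$-th diagonal block of $D$ has norm $q(1-q)\rho_i^{q-2}|\G_i|\le\frac12$, so $\|D\|_2\le\|A\|_2^2$.

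\medskip\noindent
(c) Fix $h$ and $t$, and put $V_i:=L_i\|h_{\G_i}-tw_{\G_i}\|_2^2+R_{x^*_{\G_i}}(h_{\G_i})$. By \eqref{realize} and \eqref{Q}, it suffices to prove that
\begin{equation}\label{goal}
(\sigma_0+\Delta)t^2+\sum_iV_i>0\qquad\text{whenever }(h,t)\ne(0,0).
\end{equation}
Write $\tau:=|t|/T$.

We start with family (III). Its groups have $\rho_i^{2-q}=lK$ and $\mu_i=\mu:=(lK)^\theta$, so that $s\mu=4T^2K^\theta$. They also have $u_i(w)=\pm\omega$, where
\[
\omega:=\varepsilon K^{-\frac1{2-q}}/T,\qquad\text{and hence}\qquad 2\hat cs\mu\omega^2=\sigma_0 .
\]
By the Cauchy--Schwarz inequality and the bound $\|x^*_{\G_i}+h_{\G_i}\|_1\ge\rho_i|1+u_i(h)|$,
\[
V_i\ge4\mu\big(u_i(h)-tu_i(w)\big)^2-\mu\psi(u_i(h))\ge-\mu\hat\psi(tu_i(w)).
\]
Lemma \ref{lem-psi}(iii) therefore gives
\begin{equation}\label{III}
\sum_{\rm(III)}V_i\ge-\sigma_0t^2-E,\qquad E:=4C_0T^2K^\theta\min\{(t\omega)^4,1\}.
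\end{equation}
We have $K^\theta(t\omega)^4=\varepsilon^4\tau^4K^{-2-\theta}$ and $K^\theta|t\omega|^q=\varepsilon^q\tau^q$. Since $\min\{y^4,1\}\le|y|^q$, the choice of $\varepsilon$ implies that
\begin{equation}\label{E}
E\le\frac{c_1}{16}T^2\min\{K^{-2-\theta}\tau^4,\ \tau^q\}.
\end{equation}

Lemma \ref{lem-barrier} applies to families (I) and (II) with $z=tw_{\G_i}$, taking $l=1$ for family (I). In particular, $V_i\ge0$ on both families. We claim that
\begin{equation}\label{barrier}
\sum_{\rm(I),(II)}V_i\ge\frac{c_1}8T^2\min\{\tau^4,\tau^q\}\qquad\text{if }|t|\ge2a .
\end{equation}
Observe that the $j$-th pair of family (II) gives $tw$ the negative entry $-\tau\xi_0(N/j)^{1/4}$. There are three cases.
\begin{enumerate}[(1)]
\item $N\tau^4<16$. Then $T^2\tau^4=\xi_0^2N\tau^4\le4$ and $T^2\tau^4=t^2\tau^2\le4t^2$. On one group of family (I), the first entry of $tw$ is $-|t|\le-2a$. Lemma \ref{lem-barrier}(ii), with $M=1$ and $\zeta=|t|$, gives $V_i\ge c_1\min\{t^2,1\}\ge c_1T^2\tau^4/4$ for this group.
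\item $N\tau^4\ge16$ and $\tau\le2$. Take $\zeta=2\xi_0=\rho^{q-1}$. On family (II), the number of entries of $tw$ that are at most $-\zeta$ is $\lfloor N\tau^4/16\rfloor\ge N\tau^4/32$. If group $i$ contains $M_i$ of them, then $M_i\zeta\le l\zeta=\rho$, so the lemma gives $V_i\ge c_1M_i\zeta^2$. The sum is at least $4c_1\xi_0^2N\tau^4/32=c_1T^2\tau^4/8$.
\item $\tau>2$. In each group of family (II), take $M=l$ and $\zeta=\tau\xi_0$. The three quantities in the lemma are $\rho^q$ times $(\tau/2)^2$, $\tau/2$ and $(\tau/2)^q$. The sum is at least $c_1s\rho^q(\tau/2)^q\ge2c_1T^2\tau^q$.
\end{enumerate}
This proves \eqref{barrier}.

If $|t|\ge2a$, then \eqref{goal} follows from \eqref{III}--\eqref{barrier}. If $0<|t|<2a$, then \eqref{E} gives $E\le t^4/(16T^2K^{2+\theta})<\Delta t^2$, and \eqref{goal} follows from \eqref{III}. Finally, let $t=0$. On families (I) and (II) we have $V_i\ge2\|h_{\G_i}\|_2^2$. On family (III),
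\[
V_i\ge\frac8K\|h_{\G_i}\|_2^2-\mu u_i(h)^2\ge\frac6K\|h_{\G_i}\|_2^2 .
\]
Hence \eqref{goal} holds, and $x^*$ is the unique global minimum.

\medskip\noindent
(d) Let $h=w$ on families (I) and (II), where then $u_i(h)=0$. Let $h=\frac4{4-c}w$ on family (III). Using \eqref{H} and choosing $t=1$ in \eqref{Q}, we get
\[
\tfrac12h^\top Hh\le\sigma_0+\Delta+2s\mu\omega^2\,\frac{4c^2-16c}{(4-c)^2}=\sigma_0+\Delta-2\hat cs\mu\omega^2=\Delta .
\]
Since $\|h\|_2^2\ge4$, it follows that
\[
\lambda_{\min}(H)\le\frac\Delta2=\frac{a^2}{2sl^\theta K^{2+\theta}}\le\frac{21\kappa_0^3}{2\Gamma}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem-scope}\rm
(i) Theorem \ref{thm-lower} fails for local minima. Take $n=1$, $x^*=1$ and $Q=c+\epsilon$ in \eqref{realize}, with any $\epsilon>0$. Then $x^*$ is a local minimum of type $(1,1,1,1)$, and $H=2\epsilon$.

(ii) Theorem \ref{thm-example} fails for $d=1$. In that case \eqref{fourth} holds with $t=1/\max_i|u_i|$, which gives $h^\top Hh\ge\beta(\min_i\mu_i\sum_i\mu_iu_i^4)^{1/2}$. By Lemma \ref{lem-size}, \eqref{second} and \eqref{holder}, the ratio $\|A\|_2^2/\lambda_{\min}(H)$ is then $O\big((S\kappa^{2+\theta})^{1/2}\big)$. For $d=2$ and $a=1/2$, its worst-case order is $S\kappa^{2+\theta}$. So the passage from singletons to pairs at least squares the order of this ratio.
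\end{remark}

\section{Convergence rates of the proximal gradient method}
Let $P(h):=\frac1{2v}\|h\|_2^2-\|Ah\|_2^2$, which is a positive definite quadratic form. Up to an additive constant, the function minimized in \eqref{PGM} is $F(x)+P(x-x^k)$. Hence
\begin{equation}\label{surrogate}
F(x^{k+1})+P(x^{k+1}-x^k)\le F(x)+P(x-x^k)\qquad\text{for all }x .
\end{equation}

\subsection{Worst-case linear rate}
The next lemma is the usual linearization of the method on the support of its limit; compare \cite{LFP16,ZLX16}. We give a proof because we need the rate from both sides.

\begin{lemma}\label{lem-linearize}
Let $x^*\ne0$ be a global minimum of \eqref{P} whose nonzero groups are active, and suppose that $H\succ0$. Then $I-vD\succ0$, and
\begin{equation}\label{eta}
\eta:=1-\min_{h\ne0}\frac{v\,h^\top Hh}{h^\top(I-vD)h}
\end{equation}
lies in $(0,1)$. Moreover:
\begin{enumerate}[{\rm (i)}]
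\item every PGM sequence starting sufficiently near $x^*$ converges to $x^*$;
\item every PGM sequence converging to $x^*$ satisfies $\limsup_k\|x^k-x^*\|_2^{1/k}\le\eta$;
\item if $x^*$ has no zero group, equality holds in {\rm(ii)} for almost every $x^0$ near $x^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $I-vD=(I-2vB^\top B)+vH$, and both summands are positive definite. Hence $J:=(I-vD)^{-1}(I-2vB^\top B)$ is self-adjoint for the inner product with norm $|h|:=(h^\top(I-vD)h)^{1/2}$. Its eigenvalues lie in $(0,1)$, and the largest is $\eta$.

Taking $x=x^*$ in \eqref{surrogate} gives $P(x^{k+1}-x^k)\le P(x^*-x^k)$. So $x^{k+1}$ is near $x^*$ whenever $x^k$ is. By Lemma \ref{lem-size} and activity, $x^{k+1}$ then has the support and signs of $x^*$. Let $\varphi$ be the regularization term restricted to this support. Once $x^k$ has this support too, the restricted iterates $y^k$ satisfy
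\[
y^{k+1}+v\nabla\varphi(y^{k+1})=y^k-2vB^\top(By^k-b).
\]
Since $\nabla^2\varphi(y^*)=-D$, the implicit function theorem gives $y^{k+1}=\Phi(y^k)$, where $\Phi$ is smooth, $\Phi(y^*)=y^*$ and $\Phi'(y^*)=J$. This proves (i) and (ii).

For (iii), let $\Pi$ be the orthogonal projection onto the eigenspace of $\eta$. Let $\eta'\in[0,\eta)$ bound the other eigenvalues. Consider two sequences that start in a small $|\cdot|$-ball around $x^*$. Their difference satisfies $e^{k+1}=(J+E_k)e^k$, where $4|E_k|<\eta-\eta'$ and $E_k\to0$. If $|(I-\Pi)e^k|\le|\Pi e^k|$, then
\[
|\Pi e^{k+1}|\ge(\eta-2|E_k|)|\Pi e^k|\ge(\eta'+2|E_k|)|\Pi e^k|\ge|(I-\Pi)e^{k+1}| .
\]
By induction, $\liminf_k|e^k|^{1/k}\ge\eta$ whenever $e^0$ is an eigenvector for $\eta$. Thus each line parallel to a fixed such eigenvector contains at most one point of the ball from which (ii) is strict. These points form a Borel set, and Fubini's theorem gives (iii).
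\end{proof}

Combining the lemma with Section 2 gives the order of the worst-case rate.

\begin{theorem}\label{thm-rate}
Let $\Gamma$ be given by \eqref{Gamma}, and let $\kappa_0$ and $C$ be as in Theorem \ref{thm-example}.
\begin{enumerate}[{\rm (i)}]
\item If a PGM sequence converges to a global minimum $x^*$ of type $(S,d,\kappa,a)$, then
\[
\limsup_{k\to\infty}\|x^k-x^*\|_2^{1/k}\le1-\frac{v\|A\|_2^2}{6\Gamma}.
\]
\item Let $S\ge5$, $d\ge2$, $\kappa\ge\kappa_0$ and $0<a\le1/d$. There is an instance with a unique global minimum $x^*$, of type $(S,d,\kappa,a)$, such that the following holds for every $0<v<\frac12\|A\|_2^{-2}$. From almost every $x^0$ in some neighborhood of $x^*$, the PGM converges to $x^*$ and
\[
\limsup_{k\to\infty}\|x^k-x^*\|_2^{1/k}\ge1-\frac{2Cv\|A\|_2^2}{\Gamma}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $D\succeq0$, \eqref{eta} gives $1-\eta\ge v\lambda_{\min}(H)$. Thus (i) follows from Theorem \ref{thm-lower} and Lemma \ref{lem-linearize}. In the instance of Theorem \ref{thm-example} we have $v\|D\|_2\le\frac12$, so $1-\eta\le2v\lambda_{\min}(H)$. Lemma \ref{lem-linearize}(iii) then gives (ii).
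\end{proof}

\subsection{Convergence rate without activity}
The bound in Theorem \ref{thm-rate} degenerates as $a\to0$. We now treat an arbitrary local minimum $x^*$, which need not be isolated. We say that \emph{strict complementarity} holds at $x^*$ if
\begin{equation}\label{SC}
|2A_{\cdot j}^\top(Ax^*-b)|<\lambda q\rho_i^{q-1}\qquad\text{for all }i\in\mathcal S\text{ and }j\in\G_i\text{ with }x_j^*=0 .
\end{equation}
This condition is vacuous when the nonzero groups are active.

We use Hoffman's bound \cite{Hof52}: for a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the violation of the system at that point. Applying it through the image $Ax$ is an idea of Luo and Tseng \cite{LT92}; see also \cite{LP18}. For $x$ without zero groups, $\partial F(x)$ denotes the set of vectors
\[
g=2A^\top(Ax-b)+\big(\lambda q\|x_{\G_i}\|_1^{q-1}s_i\big)_{i=1}^r,\qquad s_i\in\partial\|\cdot\|_1(x_{\G_i}).
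\]

\begin{lemma}\label{lem-KL}
Let $x^*$ be a local minimum of \eqref{P} without zero groups. There is $c_2>0$ such that
\[
\|g\|_2\ge c_2\,(F(x)-F(x^*))^{2/3}\qquad\text{for all $x$ near $x^*$ and all }g\in\partial F(x).
\]
Under \eqref{SC}, the exponent $2/3$ can be replaced by $1/2$.
\end{lemma}
\begin{proof}
The constants in this proof may depend on the instance. Write $F=G\circ Y$, where
\[
Y(x):=(Ax,\|x_{\G_1}\|_1,\dots,\|x_{\G_r}\|_1),\qquad G(z,t_1,\dots,t_r):=\|z-b\|_2^2+\lambda\sum_it_i^q .
\]
The function $G$ is analytic near $y^*:=Y(x^*)$. Let $G_j$ be its homogeneous Taylor term of degree $j$ at $y^*$. Define
\[
\ell_i(h):=\sum_{j\in\G_i,\ x_j^*\ne0}{\rm sign}(x_j^*)h_j+\sum_{j\in\G_i,\ x_j^*=0}|h_j|,
\]
\[
\mathcal K:=\{(Ah,\delta):h\in\R^n,\ \delta_i\ge\ell_i(h)\text{ for all }i\}.
\]
Then $\mathcal K$ is a polyhedral cone, and $Y(x)-y^*\in\mathcal K$ for $x$ near $x^*$.

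Let $e=(Ah,\delta)\in\mathcal K$. For small $t>0$ we have $G(y^*+te)\ge F(x^*+th)\ge G(y^*)$. Hence $G_1\ge0$ on $\mathcal K$, and $G_2\ge0$ on $\mathcal K_0:=\{e\in\mathcal K:G_1(e)=0\}$. If $e\ne0$ and $G_2(e)=0$, then $\delta\ne0$, and therefore $G_4(e)=-\frac12\beta\lambda\sum_i\rho_i^{q-4}\delta_i^4<0$. Consequently,
\begin{equation}\label{cubic}
e\in\mathcal K\setminus\{0\},\quad G_1(e)=G_2(e)=0\qquad\Longrightarrow\qquad G_3(e)>0 .
\end{equation}

Let $\mathcal U$ be the compact set of unit vectors in $\mathcal K$. By Hoffman's bound, the distance from $e\in\mathcal U$ to $\mathcal K_0$ is $O(G_1(e))$. Since $G_2$ is Lipschitz on the unit ball, $G_2\ge-C_1G_1$ on $\mathcal U$ for some $C_1>0$. Thus
\[
\tilde G_2:=G_2+(C_1+1)G_1\ge G_1\ge0\qquad\text{on }\mathcal U .
\]
By \eqref{cubic}, $G_3>0$ at every zero of $\tilde G_2$ in $\mathcal U$. By compactness, there are $C_2,c_3>0$ such that $\tilde G_3:=G_3+C_2\tilde G_2\ge c_3$ on $\mathcal U$.

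For $y=y^*+te$ with $e\in\mathcal U$ and small $t>0$, we have, uniformly in $e$,
\begin{align*}
G(y)-G(y^*)&=G_1t\,(1-(C_1+1)t)+\tilde G_2t^2(1-C_2t)+\tilde G_3t^3+O(t^4),\\
\langle\nabla G(y),y-y^*\rangle&=G_1t\,(1-2(C_1+1)t)+\tilde G_2t^2(2-3C_2t)+3\tilde G_3t^3+O(t^4),
\end{align*}
where the coefficients are evaluated at $e$. Put $W:=G_1t+\tilde G_2t^2+\tilde G_3t^3$, a sum of nonnegative terms. For all sufficiently small $t$,
\begin{equation}\label{W}
W\ge c_3t^3,\qquad G(y)-G(y^*)\le2W,\qquad\langle\nabla G(y),y-y^*\rangle\ge W/2 .
\end{equation}

Now let $x$ be near $x^*$, and put $y:=Y(x)$ and $t:=\|y-y^*\|_2$. We may assume that $t>0$. By Hoffman's bound, there is $\hat x$ with $A\hat x=Ax^*$, $\|\hat x_{\G_i}\|_1\le\rho_i$ for all $i$, and $\|x-\hat x\|_2\le C_3t$. For $g\in\partial F(x)$, the subgradient inequality for the $\ell_1$ norm gives
\[
C_3t\,\|g\|_2\ge\langle g,x-\hat x\rangle\ge\langle\nabla G(y),y-y^*\rangle\ge W/2 .
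\]
Since $t\le(W/c_3)^{1/3}$, the first claim follows from \eqref{W}.

Finally, assume \eqref{SC}. For $e=(Ah,\delta)\in\mathcal K$, stationarity in the nonzero entries of $x^*$ gives
\[
G_1(e)=\sum_i\lambda q\rho_i^{q-1}(\delta_i-\ell_i(h))+\sum_i\sum_{j\in\G_i,\ x_j^*=0}\big(2A_{\cdot j}^\top(Ax^*-b)h_j+\lambda q\rho_i^{q-1}|h_j|\big).
\]
If $G_1(e)=0$, then $\delta_i=\ell_i(h)$ for all $i$, and $h$ vanishes wherever $x^*$ does. So $-e\in\mathcal K$. As $G_3$ is odd, \eqref{cubic} shows that $\tilde G_2$ has no zero in $\mathcal U$. Hence $W$ is at least a constant times $t^2$, and the same argument gives the exponent $1/2$.
\end{proof}

The passage from Lemma \ref{lem-KL} to rates is standard; see \cite{AB09}.

\begin{theorem}\label{thm-general}
Suppose that a PGM sequence converges to a local minimum $x^*$ of \eqref{P}. Then
\[
F(x^k)-F(x^*)=O(k^{-3})\qquad\text{and}\qquad\|x^k-x^*\|_2=O(k^{-1}).
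\]
If \eqref{SC} holds, both quantities are $O(\eta^k)$ for some $\eta<1$. The constants may depend on the instance, the stepsize and the sequence.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-size}, $x^k$ has the same zero groups as $x^*$ for large $k$. This settles the case $x^*=0$. Otherwise we delete these groups and assume that $x^*$ has no zero group. Put $r_k:=F(x^k)-F(x^*)$ and $\alpha:=\frac1{2v}-\|A\|_2^2>0$. By \eqref{surrogate},
\begin{equation}\label{descent}
r_k-r_{k+1}\ge\alpha\|x^{k+1}-x^k\|_2^2 .
\end{equation}
If some $r_k=0$, the sequence is eventually constant, so we assume that all $r_k>0$. For large $k$, the optimality condition of \eqref{PGM} reads $(v^{-1}I-2A^\top A)(x^k-x^{k+1})\in\partial F(x^{k+1})$. Lemma \ref{lem-KL} then gives
\[
r_k-r_{k+1}\ge c_4r_{k+1}^{4/3},\qquad c_4:=\alpha v^2c_2^2 .
\]
If $r_{k+1}\ge r_k/2$, then
\[
r_{k+1}^{-1/3}-r_k^{-1/3}\ge\tfrac13r_k^{-4/3}(r_k-r_{k+1})\ge2^{-4/3}c_4/3 .
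\]
Otherwise, this difference is at least $(2^{1/3}-1)r_0^{-1/3}$. Hence $r_k=O(k^{-3})$. By \eqref{descent} and the Cauchy--Schwarz inequality,
\[
\sum_{j=k}^{2k-1}\|x^{j+1}-x^j\|_2\le(kr_k/\alpha)^{1/2}=O(k^{-1}).
\]
Summing over the blocks that start at $k,2k,4k,\dots$ gives $\|x^k-x^*\|_2=O(k^{-1})$.

Under \eqref{SC}, we get $r_k-r_{k+1}\ge c_4r_{k+1}$ instead. Then $r_k$ decays geometrically. By \eqref{descent}, so do the step lengths and their tail sums.
\end{proof}

\begin{remark}\rm
The fourth-derivative argument in \cite[Lemma 3.2]{Hu17} excludes a null vector $h$ of $H$ only if some $u_i(h)\ne0$. This is automatic when $B$ has full column rank or the groups are singletons, but not in general. For $A=(1\ \ 1)$, a single group and large $b$, the global minima form a segment. Its interior points are active, and $H$ is singular there. Theorem \ref{thm-general} shows that the conclusion of \cite[Theorem 3.2]{Hu17} remains valid in such cases.
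\end{remark}

We conclude by showing that both orders in Theorem \ref{thm-general} are attained. In particular, the activity hypothesis cannot simply be deleted from \cite[Theorem 3.2]{Hu17}, even at a unique global minimum.

\begin{example}\label{ex}\rm
Let $n=2$, with a single group, and let $x^*=(1,0)$. For $h=x-x^*$, use the coordinates $t=h_1+h_2$ and $\delta=h_1-h_2$. Take $h^\top Qh=ct^2+\delta^2$ in \eqref{realize}. Then $\|A\|_2^2=2$ and
\[
F(x)-F(x^*)=ct^2+\delta^2+\max\{|1+t|,|1+\delta|\}^q-1-qt .
\]
With $y:=\max\{t,\delta\}$, the right-hand side is at least $ct^2+\delta^2-\psi(y)$. If $y=t>0$, this is positive by Lemma \ref{lem-psi}(i). Otherwise $|y|\le|\delta|$, and it is at least $ct^2+q\delta^2$. So $x^*$ is the unique global minimum.

Let $0<v<1/4$, and suppose that $x^k$ has coordinates $(t_k,0)$ with $t_k>0$. Up to an additive constant, the function minimized in \eqref{PGM} is at least
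\[
\chi(t)+\frac{\delta^2}{4v},\qquad\text{where}\quad\chi(t):=\frac{(t-(1-4vc)t_k)^2}{4v}-\psi(t),
\]
with equality when $\delta=0$ and $t\ge0$. For $t<0$, Lemma \ref{lem-psi}(i) gives $\chi(t)>\chi(0)$. On $[0,\infty)$ the function $\chi$ is strongly convex, and $\chi'(0)<0$. Thus $x^{k+1}$ is unique. It has coordinates $(t_{k+1},0)$, where $t_{k+1}>0$ and
\[
(1-4vc)(t_k-t_{k+1})=2v\big(2ct_{k+1}-\psi'(t_{k+1})\big).
\]
The function $2ct-\psi'(t)$ is positive for $t>0$ and equals $c(2-q)t^2+O(t^3)$ near $0$. Hence $t_k\downarrow0$ and
\[
\frac1{t_{k+1}}-\frac1{t_k}\longrightarrow\frac{2vc(2-q)}{1-4vc}.
\]
For every admissible stepsize and every initial point with coordinates $(t_0,0)$, $t_0>0$, we conclude that
\[
\|x^k-x^*\|_2=t_k/\sqrt2\asymp k^{-1}\qquad\text{and}\qquad F(x^k)-F(x^*)=ct_k^2-\psi(t_k)\asymp k^{-3}.
\]
\end{example}

\begin{thebibliography}{99}
\bibitem{AB09} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009), 5--16.
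\bibitem{BST14} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.} 146 (2014), 459--494.
\bibitem{CXY10} X. Chen, F. Xu and Y. Ye, Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization, \emph{SIAM J. Sci. Comput.} 32 (2010), 2832--2852.
\bibitem{Hof52} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{Hu17} Y. Hu, C. Li, K. Meng, J. Qin and X. Yang, Group sparse optimization via $\ell_{p,q}$ regularization, \emph{J. Mach. Learn. Res.} 18(30) (2017), 1--52. Statements are cited from the version arXiv:1601.07779.
\bibitem{Hu21} Y. Hu, C. Li, K. Meng and X. Yang, Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems, \emph{J. Global Optim.} 79 (2021), 853--883.
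\bibitem{LP18} G. Li and T. K. Pong, Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods, \emph{Found. Comput. Math.} 18 (2018), 1199--1232.
\bibitem{LFP16} J. Liang, J. Fadili and G. Peyr\'e, A multi-step inertial forward--backward splitting method for non-convex optimization, \emph{Advances in Neural Information Processing Systems} 29 (2016).
\bibitem{LT92} Z.-Q. Luo and P. Tseng, On the linear convergence of descent methods for convex essentially smooth minimization, \emph{SIAM J. Control Optim.} 30 (1992), 408--425.
\bibitem{WPY22} Y. Wu, S. Pan and X. Yang, A regularized Newton method for $\ell_q$-norm composite optimization problems, arXiv:2203.02957.
\bibitem{Xu12} Z. Xu, X. Chang, F. Xu and H. Zhang, $L_{1/2}$ regularization: a thresholding representation theory and a fast solver, \emph{IEEE Trans. Neural Netw. Learn. Syst.} 23 (2012), 1013--1027.
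\bibitem{ZLX16} J. Zeng, S. Lin and Z. Xu, Sparse regularization: convergence of iterative jumping thresholding algorithm, arXiv:1402.5744.
\end{thebibliography}
\end{document}
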